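\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{\bf A Sharp Sample Size Formula for Estimating Many Poisson Means Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least fixed sample size with which any estimator can estimate a prescribed family of subset sums of unbounded Poisson means, each to within an absolute error $\vep_a$ or a relative error $\vep_r$. The formula is exact up to a factor $1+O(\vep_r^{1/8})$ and rounding, uniformly over all families, all dimensions and all confidence levels of at least $\frac12$, and the sample mean attains it.
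\end{abstract}

\section{Sample Size Formula}

One set of count data often has to supply many estimates, such as the totals over several regions or periods. Let $X$ be a vector of $m$ independent Poisson random variables with unknown mean $\lambda\in[0,\infty)^m$. Let $\sC$ be a family of subsets of $\{1,\dots,m\}$ that contains the empty set and at least one other set. For a vector $v$, write $v(C)=\sum_{x\in C}v_x$. From i.i.d.\ samples $X_1,\dots,X_n$ of $X$, an estimator produces a number $\widetilde\lambda(C)$ for each $C\in\sC$. It may be randomized and need not be additive in $C$. Its \emph{coverage probability} is
\[
\Pr\left\{|\widetilde\lambda(C)-\lambda(C)|<\max\{\vep_a,\ \vep_r\lambda(C)\}\ \text{ for all } C\in\sC\right\}.
\]
For $m=1$, Chen \cite{Chen08} proved that the sample mean $\widehat\lambda=\frac1n\sum_iX_i$ has coverage probability greater than $1-\delta$, however large $\lambda$ is, once
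\begin{equation}\label{chen}
n>\frac{\vep_r}{\vep_a}\times\frac{\ln\frac2\delta}{(1+\vep_r)\ln(1+\vep_r)-\vep_r}.
\end{equation}
We ask how far this guarantee extends to other families, and how many samples a better estimator can save.

The answer involves two numbers. For $\mu\in[0,\infty)^m$, let $W$ have independent normal coordinates with mean $0$ and variances $\mu_x$. Define $z=z(\sC,\delta)$ as the least number such that
\[
\Pr\left\{\max_{C\in\sC}\frac{|W(C)|}{\max\{1,\mu(C)\}}>z\right\}\le\delta\qquad\text{for every }\mu .
\]
Next, call the sets $C\cap S$, $C\in\sC$, the \emph{traces} on $S$. Define
\[
\kappa=\max\left\{k\in\mathbb N:\ \text{some set $S$ has at least $2^k$ distinct traces of size at most $k$}\right\}.
\]
Requiring $|S|=k$ here would give the Vapnik--Chervonenkis (VC) dimension $d$, so $\kappa\ge d\ge1$.

\begin{theorem}\label{main}
There is an absolute constant $A_0$ such that the following statements hold for all $m$ and $\sC$ and all $\vep_a>0$, $\vep_r\in(0,1)$ and $\delta\in(0,\frac12]$.

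{\rm(I)} Every estimator has coverage probability less than $1-\delta$ at some $\lambda$ if
\[
n<\left(1-A_0\,\vep_r^{1/8}\right)\frac{z^2}{\vep_a\vep_r}.
\]

{\rm(II)} The sample mean has coverage probability greater than $1-\delta$ at every $\lambda$ if
\[
n>\left(1+A_0\,\vep_r^{1/8}\right)\frac{z^2}{\vep_a\vep_r}.
\]

{\rm(III)} $\ A_0^{-1}\left(\kappa+\ln\frac1\delta\right)\le z^2\le A_0\left(\kappa+\ln\frac1\delta\right)$.
\end{theorem}

Thus, for small $\vep_r$, the best possible replacement for $\ln\frac2\delta$ in (\ref{chen}) is asymptotically $z^2/2$, and (\ref{chen}) survives up to a constant factor exactly when $\kappa=O(\ln\frac1\delta)$. The error term does not involve $m$, $\sC$ or $\delta$. Hence shrinkage, or any other device, saves only a vanishing fraction of the samples as $\vep_r\to0$, no matter how fast the dimension grows. Statement (I) has content only for $\vep_r<A_0^{-8}$. We have not computed $A_0$, and we do not claim that the exponent $\frac18$ is optimal.

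Here are three examples. We write $g$ for a standard normal variable and $\Phi$ for its distribution function.
\begin{itemize}
\item For a nested family, $\kappa=1$. Whatever the value of $m$, the number $z$ is at most the upper $\delta$-quantile of $\sup_{u\ge0}|B(u)|/\max\{1,u\}$, where $B$ is Brownian motion.

\item For the $m$ singletons, again $d=1$, but $\kappa=\lfloor\log_2(m+1)\rfloor$ and $(2\Phi(z)-1)^m=1-\delta$.

\item For all $2^m$ subsets and fixed $\delta$, we have $z^2\sim c_0m$ as $m\to\infty$, where $c_0=4\max_{u>0}u\,\E(g-u)_+\approx0.405$. Indeed, $\pm W(C)/\max\{1,\mu(C)\}\le c+\sum_x(\pm W_x-c\mu_x)_+$. For $c=\frac12\sqrt{c_0m}$ the right side has mean at most $\sqrt{c_0m}$, and Gaussian concentration gives the upper bound. For the lower bound, take the maximizing $u$, put $\alpha=1-\Phi(u)$ and $\mu_x=1/(\alpha m)$, and apply the law of large numbers to $C=\{x:W_x>u\sqrt{\mu_x}\}$, noting that $\E(g-u)_++u\alpha\ge\sqrt{c_0\alpha}$.
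\end{itemize}

Since $A_0$ does not depend on $m$, the theorem also applies to a Poisson process with an arbitrary finite mean measure and a countable family of measurable sets. One defines $z$ and $\kappa$ as suprema over finite subfamilies and reads ``at least $1-\delta$'' in (II). For $\vep_r<A_0^{-8}$, a sample size valid for all mean measures then exists if and only if $\kappa<\infty$.

For a single mean in a bounded interval, Chen \cite{Chen07} computes the exact sample size required by the sample mean. For families of sets, the closest results that we know concern sampling from a probability distribution. Li, Long and Srinivasan \cite{LLS} (see also \cite{HS}) obtain a sample size of order $(d\ln\frac{\vep_r}{\vep_a}+\ln\frac1\delta)/(\vep_a\vep_r)$ for $\vep_a\le\vep_r/2$. This order is optimal for the worst family of VC dimension $d$, but the logarithm reflects the bound on the total mass, which is absent here. Gin\'e and Koltchinskii \cite{GK} refine such bounds using Alexander's capacity, whose worst case is the star number of Hanneke and Yang \cite{HY}. For classification, Zhivotovskiy and Hanneke \cite{ZH} give sharper bounds through a fixed point of local packing numbers, with a lower bound under a regularity assumption. The number $\kappa$ is a relative of their fixed point, with counting in place of packing. All these bounds leave at least a constant factor undetermined.

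For a fixed family and a fixed $\delta$, efficiency of the sample mean is what local asymptotic minimax theory predicts; see \cite{Millar}. Gaussian approximations for growing families are given in \cite{CCK}, but they do not concern competing estimators. Theorem \ref{main} gives the leading constant against all estimators, uniformly and with no condition on the family.

\section{Proof of Theorem 1}

The letter $A$ denotes a positive absolute constant that may change between occurrences. We regard vectors as signed measures, write $v(f)=\sum_xv_xf(x)$, and let $e_x$ be the $x$-th unit vector. We use four known results. For the first two, see \cite{BLM}.

\begin{description}
\item[Dudley's bound.] Suppose that a finite set $\sH$ of vectors of Euclidean norm at most $\sigma$ can be covered by $N(u)$ balls of radius $u$. If $\xi$ has independent standard normal coordinates, or independent uniform signs, then $\E\max_{h\in\sH}|\langle h,\xi\rangle|\le A\int_0^\sigma\sqrt{\ln 2N(u)}\,du$.

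\item[Gaussian isoperimetry and concentration.] Let $F$ be a $1$-Lipschitz function of a standard normal vector, and let $s>0$. If $\Pr\{F\le c\}\ge\Phi(u)$, then $\Pr\{F\le c+s\}\ge\Phi(u+s)$. Also $\Pr\{F>\E F+s\}\le e^{-s^2/2}$, and $\E F$ is within $1$ of any median of $F$.

\item[Poisson concentration \cite{RB}.] Let $K$ have independent Poisson coordinates with mean $\rho$. Let $Z=\max_h|(K-\rho)(h)|$, over finitely many functions with $|h|\le b$ and $\rho(h^2)\le\sigma^2$. Then $\Pr\{Z>2\E Z+A\sigma\sqrt x+Abx\}\le e^{-x}$ for $x>0$.

\item[Random weighting \cite{Tal,BS}.] If the $\xi_x$ are independent with density $\frac12e^{-|u|}$ and $\sF$ is a nonempty family of subsets of a finite set, then $\E\max_{F\in\sF}\xi(F)\ge\frac12\log_2|\sF|$.
\end{description}

The first three lemmas turn $\kappa$ into a bound on covering numbers. Let $\Pi(t)$ be the largest number of traces of size at most $t$ on any one set.

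\begin{lemma}\label{growth}
$\Pi(t)\le2(6t/\kappa)^{2\kappa}$ for all real $t\ge\kappa$.
\end{lemma}

\begin{proof}
Let $\sF$ be a family of subsets of $S$ with VC dimension at most $k$. Form $U$ by keeping each point of $S$ independently with probability $q$, and let $\sF_U=\{F\cap U:F\in\sF\}$. We claim that
\begin{equation}\label{thin}
\E|\sF_U|\ge q^k|\sF|.
\end{equation}
We follow the usual induction on $|S|$ for the Sauer--Shelah lemma. The claim is trivial if $S$ is empty or $k=0$. Otherwise fix $x\in S$ and put
\[
\sF'=\{F\setminus\{x\}:F\in\sF\},\qquad \sF''=\{F\in\sF:x\notin F,\ F\cup\{x\}\in\sF\}.
\]
Then $|\sF|=|\sF'|+|\sF''|$, and $\sF''$ has VC dimension at most $k-1$. Moreover,
\[
|\sF_U|\ge|\sF'_{U\setminus\{x\}}|+\one\{x\in U\}\,|\sF''_{U\setminus\{x\}}|.
\]
Taking expectations proves (\ref{thin}).

Now let $\sF$ consist of the traces on $S$ of size at most $t$, and take $k=\kappa$ and $q=(\kappa/(3t))^2$. For $F\in\sF$,
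\[
\Pr\{|F\cap U|\ge2\kappa\}\le\left(\frac{etq}{2\kappa}\right)^{2\kappa}=\left(\frac e6\right)^{2\kappa}q^\kappa\le\frac{q^\kappa}2.
\]
Hence $q^\kappa|\sF|\le\Pi(2\kappa)+\frac12q^\kappa|\sF|$. The definition of $\kappa$ gives $\Pi(2\kappa)<4^\kappa$, and the lemma follows.
\end{proof}

\begin{lemma}\label{pack}
Let $\rho\in[0,\infty)^m$ and $B\ge1$. If $C_1,\dots,C_J\in\sC$ satisfy $\rho(C_i)\le B$ and $\rho(C_i\triangle C_j)\ge1$ for $i\ne j$, then $\ln J\le A\kappa\ln(2B)$.
\end{lemma}

\begin{proof}
We use Dudley's sampling argument \cite{Dud}. We may assume that $u=(\ln J)/\kappa\ge1$. Form $U$ by keeping each point $x$ independently with probability $1-J^{-3\rho_x}$. Two given sets have the same trace on $U$ with probability at most $J^{-3}$, so all $J$ traces are distinct with probability at least $\frac34$.

Each trace has expected size at most $3B\ln J$. By two applications of Markov's inequality, with probability at least $\frac12$ at least half of them have size at most $12B\ln J$. Therefore $J/2\le\Pi(12B\ln J)$. Lemma \ref{growth} gives $u\le\ln4+2\ln(72Bu)$, so $u\le A\ln(2B)$.
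\end{proof}

Given $\mu\in[0,\infty)^m$, put
\[
a_C=\max\{1,\mu(C)\},\qquad f_C=\frac{\one_C}{a_C},\qquad \sG=\{\pm f_C:C\in\sC\},\qquad \|v\|=\max_{f\in\sG}v(f).
\]
Every $f\in\sG$ satisfies $|f|\le1$ and $\mu(f^2)\le1$. In particular $\|W\|$, the variable in the definition of $z$, is a $1$-Lipschitz function of a standard normal vector.

\begin{lemma}\label{entropy}
Let $T\ge1$, and let $\nu\in[0,\infty)^m$ satisfy $\nu(C)\le Ta_C$ for all $C\in\sC$. For $0<u\le1$, the class $\sG$ contains a symmetric $u\sqrt T$-net in $L_2(\nu)$ with at most $(2/u)^{A\kappa}$ elements.
\end{lemma}

\begin{proof}
We measure distances in $L_2(\nu/T)$. If $a_C\ge u^{-2}$, then $f_C$ is within $u$ of $f_\emptyset=0$. The remaining sets satisfy $\rho(C)\le2u^{-2}$, where $\rho=\mu+\nu/T$. Among them, choose a maximal subfamily whose symmetric differences have $\rho$-measure at least $u^2/4$. By Lemma \ref{pack} with $B=8u^{-4}$, it has at most $(2/u)^{A\kappa}$ members.

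Each remaining set $C$ satisfies $\rho(C\triangle D)<u^2/4$ for some member $D$. The distance from $f_C$ to $f_D$ is then at most
\[
\sqrt{\rho(C\triangle D)}+\sqrt{a_D}\,\frac{|a_C-a_D|}{a_Ca_D}\le\frac u2+\frac{u^2}4\le u.
\]
The functions $\pm f_D$ and $0$ form the required net.
\end{proof}

From here on, let $H=\kappa+\ln\frac1\delta$. The next lemma is statement (III).

\begin{lemma}\label{order}
$H/A\le z^2\le AH$.
\end{lemma}

\begin{proof}
Dudley's bound and Lemma \ref{entropy}, with $\nu=\mu$ and $T=1$, give $\E\|W\|\le A\sqrt\kappa$ for every $\mu$. By concentration, $z\le A\sqrt\kappa+\sqrt{2\ln(1/\delta)}$.

For the lower bound, first let $\mu$ be a unit mass at a point of some member of $\sC$. This gives $z\ge\Phi^{-1}(1-\delta/2)$, so $z\ge\frac12$ and $z^2\ge A^{-1}\ln\frac1\delta$. Since $\delta\le\frac12$, we also have $\E\|W\|\le z+1$ for every $\mu$.

Take a family $\sF$ of exactly $2^\kappa$ traces on a set $S$, each of size at most $\kappa$. Let $w_x$, $x\in S$, be independent standard exponential variables. Put $\mu=w/\kappa$ on $S$ and $\mu=0$ elsewhere, and draw $W$ given $\mu$. The variables $\sqrt{2\kappa}\,W_x$, $x\in S$, are independent with characteristic function $1/(1+u^2)$, so they have density $\frac12e^{-|u|}$. The random weighting inequality, followed by conditioning on $w$, gives
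\[
\frac\kappa2\le\sqrt{2\kappa}\ \E\max_{F\in\sF}W(F)\le\sqrt{2\kappa}\,(z+1)\left(1+\frac1\kappa\,\E\max_{F\in\sF}w(F)\right).
\]
By Jensen's inequality, $\E\max_Fw(F)\le2\ln\sum_F\E e^{w(F)/2}\le2\ln4^\kappa\le3\kappa$. Thus $z+1\ge\sqrt\kappa/12$, which completes the proof.
\end{proof}

For statements (I) and (II), write $\vep=\vep_r$ and set
\[
\gamma=\vep^{1/8},\qquad \ell=\ln\frac1\vep,\qquad s=\gamma\sqrt H,\qquad \zeta=e^{-\ell H}.
\]
Until the last paragraph of the proof we assume that $\vep\le\vep_0$, where $\vep_0$ is a sufficiently small absolute constant. By Lemma \ref{order}, $s\le A\gamma z$, so we can afford to move a threshold by a few multiples of $s$. We measure the effect on probabilities by $\logit p=\ln\frac p{1-p}$, and define levels $\delta_j$ by
\[
\logit\delta_j=\logit\delta+\frac{js^2}{20},\qquad j=-5,\dots,5.
\]

\begin{lemma}\label{levels}
We have $\delta_j+\zeta\le\delta_{j+1}$ for $-5\le j\le4$. Moreover, for $0\le j\le5$ and any real $c$, if $\Pr\{\|W\|>c\}\le\delta_j$ then $\Pr\{\|W\|>c+s\}\le\delta_{j-5}$.
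\end{lemma}

\begin{proof}
The inverse of $\logit$ has derivative at least $\frac14e^{-|x|}$ at $x$, and $|\logit\delta_j|\le2H$. Since $H\ge1$,
\[
\delta_{j+1}-\delta_j\ge\frac{\gamma^2}{80}\,e^{-2H}\ge e^2\vep\,e^{-2H}\ge\zeta.
\]
By the Mills ratio inequality, the derivative of $\logit\Phi(u)$ is at least $|u|$. Hence $\logit\Phi$ increases by at least $s^2/4$ over any interval of length $s$. Gaussian isoperimetry now gives the second assertion.
\end{proof}

By Lemma \ref{entropy}, we can fix for each $\mu$ a symmetric $\gamma^2$-net $\sN\subseteq\sG$ in $L_2(\mu)$ with $\ln|\sN|\le A\kappa\ell$. Put $M(v)=\max_{f\in\sN}v(f)$, so that $M(v)\le\|v\|$.

Both (I) and (II) will follow by comparing $W$ with a vector of the form
\begin{equation}\label{cp}
Y=\frac1{\sqrt t}\left(\sum_ir_ie_{x_i}-t\,\E[r]\,\mu\right).
\end{equation}
Here the $x_i$ are the points, listed with multiplicity, of a Poisson process with mean $t\mu$. The marks $r_i$ are i.i.d.\ copies of a variable $r$ with $\E r^2=1$ and $|r|\le b$, independent of the points. The comparison uses Lindeberg's method with a smoothed maximum, as in \cite{Cha,CCK}. We arrange it to control the log-odds, which is what allows $\kappa$ and $\delta$ to be arbitrary.

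\begin{lemma}\label{compare}
Suppose that $b/\sqrt t\le\gamma^{11/2}/\sqrt H$. For $-5\le j\le2$ and any real $c$, if $\Pr\{M(W)>c\}\le\delta_j$ then $\Pr\{M(Y)>c+2s\}\le\delta_{j+3}$. The same holds with $W$ and $Y$ interchanged.
\end{lemma}

\begin{proof}
Let $\beta=(\ln|\sN|+\ell H)/s$. Then $\beta\le A\ell\sqrt H/\gamma$, and so $\beta b/\sqrt t\le1$. Define
\[
Q_f(v)=e^{\beta(v(f)-c-s)},\qquad Q=\sum_{f\in\sN}Q_f,\qquad \Psi=\frac Q{1+Q}.
\]
Since $|\sN|e^{-\beta s}=\zeta$,
\begin{equation}\label{sandwich}
\one\{M(v)>c+2s\}-\zeta\le\Psi(v)\le\one\{M(v)>c\}+\zeta.
\end{equation}

The function $\psi(Q)=Q/(1+Q)$ satisfies $|Q^k\psi^{(k)}(Q)|\le k!\,Q/(1+Q)^2$ for $k\ge1$. Also $\partial_x^kQ=\beta^kQm_k$, where $m_k=\sum_ff(x)^kQ_f/Q$. Each of $|m_1|^3$, $|m_1m_2|$ and $|m_3|$ is at most $m_2$, so the chain rule gives
\begin{equation}\label{third}
|\partial_x^3\Psi|\le13\beta^3\sum_{f\in\sN}\frac{f(x)^2Q_f}{(1+Q)^2}.
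\end{equation}
Changing $v_x$ by at most $b/\sqrt t$ multiplies the right side by at most $e^3$. Since $\mu(f^2)\le1$, the sum of the right side over $x$, with weights $\mu_x$, is at most $13\beta^3\Psi(1-\Psi)$.

Let $Y(u)$ and $W(u)$, $0\le u\le1$, be independent L\'evy processes distributed as $Y$ and $W$ at time $1$. Put $V=Y(u)+W(1-u)$ and $p(u)=\E\Psi(V)$. All derivatives of $\Psi$ are bounded, so subtracting the two generators gives
\[
p'(u)=\sum_xt\mu_x\,\E\left[\Psi\Big(V+\frac{re_x}{\sqrt t}\Big)-\Psi(V)-\frac r{\sqrt t}\,\partial_x\Psi(V)-\frac{r^2}{2t}\,\partial_x^2\Psi(V)\right],
\]
where $r$ is independent of $V$. By Taylor's theorem, (\ref{third}), the bound $\E|r|^3\le b$ and Jensen's inequality,
\[
|p'(u)|\le\frac{13e^3}6\,\frac{\beta^3b}{\sqrt t}\,\E\big[\Psi(V)(1-\Psi(V))\big]\le A\ell^3\gamma^{5/2}H\,p(u)(1-p(u)).
\]
For small $\vep_0$ we have $A\ell^3\gamma^{5/2}H\le s^2/20$. Integrating over $u$ yields
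\[
|\logit\E\Psi(Y)-\logit\E\Psi(W)|\le\frac{s^2}{20}.
\]

Now suppose that $\Pr\{M(W)>c\}\le\delta_j$. Using (\ref{sandwich}) and Lemma \ref{levels}, we obtain in turn $\E\Psi(W)\le\delta_{j+1}$, $\E\Psi(Y)\le\delta_{j+2}$ and $\Pr\{M(Y)>c+2s\}\le\delta_{j+3}$. The argument is symmetric in $W$ and $Y$.
\end{proof}

\begin{lemma}\label{osc}
Let $\theta\ge z^2/\vep^2$, let $K$ have independent Poisson coordinates with mean $\theta\mu$, and put $Y=(K-\theta\mu)/\sqrt\theta$. Then
\[
\Pr\{\|W\|>M(W)+s\}\le\zeta\qquad\text{and}\qquad\Pr\{\|Y\|>M(Y)+s\}\le\zeta.
\]
\end{lemma}

\begin{proof}
For $f\in\sG$, let $\pi f$ be a nearest element of $\sN$ in $L_2(\mu)$. Put $\omega(v)=\max_{f\in\sG}|v(f-\pi f)|$, so that $\|v\|\le M(v)+\omega(v)$.

Let $\nu=K/\theta$ and $T=1+\|Y\|/\sqrt\theta$. Then $\nu(C)\le Ta_C$ for all $C$. Let $\sH$ be any one of the three classes
\[
\sG,\qquad\{ff':f,f'\in\sG\},\qquad\{f-\pi f:f\in\sG\},
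\]
and let $\sigma^2=\max_{h\in\sH}\nu(h^2)\le4T$. By Lemma \ref{entropy}, $\sH$ is covered by $(2/u)^{A\kappa}$ balls of radius $2u\sqrt T$ in $L_2(\nu)$.

We symmetrize by subtracting an independent copy of $K$. The difference is distributed as the sum of two independent copies of $K$ whose points carry independent uniform signs. Applying Dudley's bound given the points, and using $\sqrt{\ln(2/u)}\le Au^{-1/4}$, we get
\begin{equation}\label{sym}
\E\max_{h\in\sH}|Y(h)|\le A\sqrt\kappa\ \E\big[T^{1/8}\sigma^{3/4}\big]\le A\sqrt\kappa\,(\E T)^{1/8}(\E\sigma^2)^{3/8}.
\end{equation}

By Lemma \ref{order}, $\sqrt{H/\theta}\le A\vep$. For the first class, (\ref{sym}) gives $\E T\le1+A\vep\sqrt{\E T}$, so $\E T\le A$. For the second class it then gives $\E\Delta\le A\vep$, where $\Delta=\max_{f,f'\in\sG}|(\nu-\mu)(ff')|$. For the third class we have $\sigma^2\le\gamma^4+4\Delta$, and hence $\E\omega(Y)\le A\gamma^{3/2}\sqrt\kappa$. By Poisson concentration with $x=\ell H$, outside an event of probability at most $\zeta$,
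\[
\omega(Y)\le A\left(\gamma^{3/2}+\gamma^2\sqrt\ell+\vep\ell\right)\sqrt H\le s.
\]

For $W$, Dudley's bound with $\nu=\mu$, $T=1$ and $\sigma=\gamma^2$ gives $\E\omega(W)\le A\gamma^{3/2}\sqrt\kappa$. By Gaussian concentration, $\omega(W)\le\E\omega(W)+\gamma^2\sqrt{2\ell H}\le s$ outside an event of probability at most $\zeta$.
\end{proof}

To prove (I), we shall build the unknown mean from many independent pieces, each with an expected count close to
\[
L=\ell^2\gamma^{-4}.
\]
The last lemma shows that almost all of the posterior uncertainty about one piece is symmetric and log-concave.

\begin{lemma}\label{piece}
Let $\tau$ be uniform on $[(1-\gamma)L,L]$ and, given $\tau$, let $N$ be Poisson with mean $\tau$. On an enlarged probability space there are random variables $\xi$ and $Z$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $Z$ determines $N$ and $\tau-\xi$.
\item[\rm(b)] Given $Z$, either $\xi=0$ or $\xi$ has an even log-concave density.
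\item[\rm(c)] $|\xi|\le\ell\sqrt L$ and $\E\xi^2\ge(1-A\gamma)L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The joint density of $(N,\tau)$ is
\[
q_k(\tau)=\frac1{\gamma L}\,\frac{\tau^ke^{-\tau}}{k!}\,\one\{(1-\gamma)L\le\tau\le L\},
\]
which is log-concave in $\tau$. Hence
\[
\bar q_k(u)=\min\{q_k(k+u),\,q_k(k-u)\}\,\one\{|u|\le\ell\sqrt L\}
\]
is even and log-concave. Given $(N,\tau)$, let $I=1$ with probability $\bar q_N(\tau-N)/q_N(\tau)$, and let $I=0$ otherwise. Put $\xi=I\cdot(\tau-N)$ and $Z=(N,I,\tau-\xi)$. When $I=1$ we have $Z=(N,1,N)$, and the conditional density of $\xi$ is proportional to $\bar q_N$. This proves (a), (b) and the first part of (c).

Note that $\ell\sqrt L=\gamma^2L$. At least $(1-3\gamma)\gamma L$ integers $k$ lie in $[(1-\gamma+\gamma^2)L,\ (1-\gamma^2)L]$. Take such a $k$ and $|u|\le\gamma^2L$. Stirling's formula and the inequality $\ln(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le\frac12$ give
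\[
\gamma L\,\bar q_k(u)\ge\frac1{\sqrt{2\pi k}}\exp\left(-\frac{u^2}{2k}-\frac{|u|^3}{k^2}-\frac1{12k}\right)\ge(1-A\gamma)\,\frac{e^{-u^2/(2k)}}{\sqrt{2\pi k}},
\]
because $|u|^3/k^2\le4\ell^2\gamma^2$. Since $(1-\gamma)L\le k\le L$,
\[
\gamma L\int u^2\bar q_k(u)\,du\ge(1-A\gamma)\,k\,\E\big[g^2\one\{|g|\le\ell\}\big]\ge(1-A\gamma)L.
\]
Summing over these $k$ gives $\E\xi^2\ge(1-A\gamma)L$.
\end{proof}

It remains to deduce statements (I) and (II) from the lemmas.

\medskip\noindent\emph{Statement (I).}
Let $y=(1-A_1\gamma)z$, where the absolute constant $A_1$ is chosen below. We take $\vep_0$ so small that $y\ge z/2$. The constants $A$ in what follows do not depend on $A_1$.

If $A_0\ge2A_1$, the hypothesis of (I) gives $n\le n'$, where $n'=y^2/(\vep_a\vep)$. The $n$ samples can be simulated from one Poisson vector $K$ with mean $n'\lambda$: independently for each counted event, assign it to sample $j$ with probability $1/n'$ for $j=1,\dots,n$, and discard it otherwise. It therefore suffices to consider randomized estimators based on $K$. Put
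\[
\theta=\frac{n'\vep_a}{\vep}=\frac{y^2}{\vep^2},\qquad t=\frac\theta L\ge\frac H{A\ell^2\gamma^{12}},
\]
where the inequality comes from Lemma \ref{order}. By the minimality of $z$, we can choose $\mu$ with
\begin{equation}\label{bad}
\Pr\{\|W\|>z-s\}>\delta.
\end{equation}

Let $(x_i)$ be a Poisson process with mean $t\mu$. Attach to its points independent copies $(\tau_i,N_i,\xi_i,Z_i)$ of the variables in Lemma \ref{piece}, and set
\[
n'\lambda=\sum_i\tau_ie_{x_i},\qquad K=\sum_iN_ie_{x_i}.
\]
This defines a prior for $\lambda$, and $K$ has the correct distribution given $\lambda$.

Let $\mathcal E$ be the event that every $C$ with $f_C\in\sN$ contains at most $(1+\gamma)ta_C$ of the points $x_i$. The Chernoff bound gives $\Pr(\mathcal E^c)\le|\sN|e^{-\gamma^2t/3}\le\zeta$. On $\mathcal E$, these sets satisfy $n'\lambda(C)\le(1+\gamma)\theta a_C$. So if $\mathcal E$ occurs and the estimator meets the mixed criterion, then
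\begin{equation}\label{box}
\frac{n'\,|\lambda(C)-\widetilde\lambda(C)|}{a_C}\le(1+\gamma)\vep\theta\qquad\text{whenever } f_C\in\sN.
\end{equation}

Condition on the points $x_i$, on the variables $Z_i$ and on the randomization of the estimator. By Lemma \ref{piece}(a), this fixes $\widetilde\lambda$ and all the differences $\tau_i-\xi_i$. Then (\ref{box}) says that the vector with coordinates $\sum_i\xi_if_C(x_i)$ lies in a fixed translate $D+w$ of the centered cube $D$ of half-width $(1+\gamma)\vep\theta$.

The $\xi_i$ are conditionally independent. By Lemma \ref{piece}(b) and Pr\'ekopa's theorem \cite{Pre} that a log-concave density defines a log-concave measure, the conditional law $P$ of this vector is symmetric and log-concave. Consequently
\[
P(D+w)=\sqrt{P(D+w)\,P(D-w)}\le P(D),
\]
which is Anderson's inequality \cite{And}.

Let $Y$ be the vector (\ref{cp}) with the centered marks $r_i=\xi_i/\sqrt{\E\xi^2}$. Then $\sum_i\xi_if(x_i)=\sqrt{t\,\E\xi^2}\ Y(f)$, and $t\,\E\xi^2\ge(1-A\gamma)\theta$. Removing the conditioning, we find that the coverage probability, averaged over the prior, is at most
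\begin{equation}\label{avg}
\Pr\{M(Y)\le(1+A\gamma)y\}+\zeta\le\Pr\{M(Y)\le z-5s\}+\zeta.
\end{equation}
The inequality in (\ref{avg}) holds for a large enough $A_1$, because $s\le A\gamma z$.

The marks are bounded by $b=2\ell$, and $b/\sqrt t\le A\ell^2\gamma^6/\sqrt H$, so Lemma \ref{compare} applies. Suppose that $\Pr\{M(Y)>z-5s\}\le\delta_1$. Then Lemmas \ref{compare}, \ref{osc} and \ref{levels} give successively
\[
\Pr\{M(W)>z-3s\}\le\delta_4,\qquad \Pr\{\|W\|>z-2s\}\le\delta_5,\qquad \Pr\{\|W\|>z-s\}\le\delta.
\]
(The assertion of Lemma \ref{osc} about $W$ does not involve $\theta$.) This contradicts (\ref{bad}). Hence (\ref{avg}) is less than $1-\delta_1+\zeta\le1-\delta$, and the coverage probability is less than $1-\delta$ at some $\lambda$.

\medskip\noindent\emph{Statement (II).}
Fix $\lambda$, and put $\mu=\vep\lambda/\vep_a$, $\theta=n\vep_a/\vep$ and $K=\sum_iX_i$. Then $Y=(K-\theta\mu)/\sqrt\theta$ has the form (\ref{cp}) with $t=\theta$ and $r=b=1$. The sample mean meets the mixed criterion exactly when $\|Y\|<\sqrt{n\vep_a\vep}$.

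For large $A_0$, the hypothesis of (II) gives $\sqrt{n\vep_a\vep}>z+4s$. In particular $\theta\ge z^2/\vep^2$ and $1/\sqrt\theta\le A\gamma^8/\sqrt H$, so Lemmas \ref{compare} and \ref{osc} apply. Starting from $\Pr\{\|W\|>z\}\le\delta$, Lemmas \ref{levels}, \ref{compare} and \ref{osc} give successively
\[
\Pr\{M(W)>z+s\}\le\delta_{-5},\qquad \Pr\{M(Y)>z+3s\}\le\delta_{-2},\qquad \Pr\{\|Y\|>z+4s\}\le\delta_{-1}.
\]
Since $\delta_{-1}<\delta$, this proves (II) for $\vep\le\vep_0$.

\medskip
Finally, let $\vep_r>\vep_0$. The mixed criterion with margin $\vep_0$ implies the one with margin $\vep_r$, so $n>Az^2/(\vep_a\vep_0)$ is sufficient for the sample mean. After enlarging $A_0$, the hypothesis of (II) implies this inequality, and (I) is vacuous. All three statements are now proved. \hfill$\Box$

\end{document}
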